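\documentclass[12pt,a4paper]{article}

\usepackage{amssymb,mathtools,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Argmin}{\mathop{\mathrm{Argmin}}}
\newcommand{\Var}{\operatorname{Var}}
\algrenewcommand\alglinenumber[1]{\footnotesize Step #1:}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{The exact last-iterate error of the abstract mirror descent method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the exact worst-case error of the last iterate of mirror descent for abstract convex functions, for every number of iterations and every choice of step sizes. The error is given by a scalar recursion. When the growth exponent of the problem is $\alpha=2$, the same value is the worst case over ordinary convex problems. We deduce that the whole sequence of function values converges to the global infimum under an explicit condition on the step sizes, and we prove that this condition is necessary for $1<\alpha\le 2$. For nonincreasing steps it reads $\sum_k c_k=\infty$ and $c_k^{\alpha-1}\log k\to0$. We also find asymptotically optimal step sizes for a given number of iterations. These results strengthen a theorem of D\'iaz Mill\'an and Ugon, which identifies the lower limit of the function values when $\sum_k c_k=\infty$ and $\sum_k c_k^\alpha<\infty$.

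\medskip
\noindent\textbf{Keywords:} abstract convexity, mirror descent, Bregman divergence, last iterate, worst-case analysis

\noindent\textbf{MSC Classification:} 90C26, 90C25, 49J52
\end{abstract}

\section{Introduction}

Abstract convexity goes back to Kutateladze and Rubinov~\cite{KR}. It replaces the affine minorants of convex analysis by the members of a prescribed family $L$ of functions, and so extends subgradients and duality to many nonconvex problems~\cite{Rubinov}. Algorithms built on this theory include the cutting angle method~\cite{ARG}, proximal methods for quadratic minorants~\cite{BLT}, and the abstract version, due to D\'iaz Mill\'an and Ugon~\cite{DU}, of the mirror descent method of Nemirovsky and Yudin~\cite{NY}.

Given a set $X$ and a function $f:X\to\R$, we study the last of these methods for the problem
\begin{equation}\label{problem}
\text{minimise } f(x) \text{ over } x\in X.
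\end{equation}
The main theorem of~\cite{DU} assumes a growth condition, with exponent $\alpha>1$, that links the subgradients of $f$ to a Bregman divergence (Assumption~\ref{ass:growth} below). It states that if~\eqref{problem} has a solution, and the step sizes satisfy $\sum_kc_k=\infty$ and $\sum_kc_k^\alpha<\infty$, then $\liminf_kf(x_k)=\min f$. It does not say whether $f(x_k)$ converges, or how good the current iterate is.

More is known in the convex case. For the subgradient method, convergence with square-summable steps in a Hilbert space is classical~\cite{AIS}. With steps of order $k^{-1/2}$, the last iterate has worst-case error of order $n^{-1/2}\log n$~\cite{SZ,HLPR}. See~\cite{KS} for other schedules that do not depend on $n$, and~\cite{BCCP} for the role of the dimension. Defazio et al.~\cite{DCMM} bounded the error of the last iterate for arbitrary step sizes. Bounds for mirror descent with a strongly convex mirror map were given by Liu and Zhou~\cite{LZ} and by Schaipp et al.~\cite{Schaipp}. The closest exact result is that of Zamani and Glineur~\cite{ZG}, who found the worst case of the Euclidean subgradient method with constant steps, as well as an optimal schedule. Exact results for smooth stochastic problems are discussed in~\cite{CR}. For convex data and $\alpha=2$, the growth condition is the one introduced by Teboulle~\cite{Teboulle}, and is closely related to the relative continuity of Lu~\cite{Lu}. We know of no exact last-iterate result under this condition, even for constant steps.

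Our main result gives the worst case exactly, for all $\alpha>1$ and all step sizes. We define a number $E_n(R)$ by solving $n+1$ scalar equations in turn. We prove that $f(x_n)-f(x)\le E_n(R)$ whenever the divergence of $x$ from $x_0$ is at most $R$ (Theorem~\ref{thm:upper}), and that no smaller number has this property (Theorem~\ref{thm:exact}). For $\alpha=2$, the bound remains exact over convex problems on $\R^{n+1}$ (Theorem~\ref{thm:convex}).

Two consequences follow. First, $f(x_n)\to\inf f$, whether or not a minimiser exists, as soon as
\[
\sum_{k=0}^\infty c_k=\infty\qquad\text{and}\qquad
\lim_{n\to\infty}\sum_{k=0}^{n-1}\frac{c_k^\alpha}{1+c_{k+1}+\dots+c_{n-1}}=0
\]
(Theorem~\ref{thm:convergence}). This covers all the step sizes of~\cite{DU}, and also, for instance, $c_k=(k+1)^{-p}$ for every $p\in(0,1]$. For $1<\alpha\le2$ the condition is necessary (Theorem~\ref{thm:necessity}). Second, the best possible guarantee for the last iterate is asymptotically $\alpha/(\alpha-1)$ times the usual guarantee for the best iterate (Theorem~\ref{thm:optimal}). In Euclidean geometry there is no such loss~\cite{ZG}.

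The paper is organised as follows. Section~\ref{sec:prelim} fixes the notation and introduces the recursion, and Section~\ref{sec:bregman} recalls the abstract Bregman divergence. Section~\ref{sec:mirror} presents the algorithm, the error bound and its consequences. Section~\ref{sec:examples} contains the examples that show these results to be sharp.

\section{Preliminaries}\label{sec:prelim}

Throughout, $X$ is a nonempty set and $L$ is a linear space of real-valued functions on $X$.

\begin{definition}[Abstract convexity and subdifferential~\cite{Rubinov}]
A function $f:X\to\R$ is \emph{$L$-convex} if it is the pointwise supremum of a subset of $L$. Its \emph{$L$-subdifferential} at $y\in X$ is
\[
\partial_Lf(y)=\{u\in L: f(x)-f(y)\ge u(x)-u(y)\text{ for all }x\in X\}.
\]
\end{definition}

We fix $\alpha>1$ and $M>0$, and put $\beta=\alpha/(\alpha-1)$ and $G=\beta^{1/\beta}(\alpha M)^{1/\alpha}$. For $c\ge0$ and $t\in\R$, let
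\begin{equation}\label{eq:psi}
\omega(c)=Mc^\alpha,\qquad
\psi(t)=\sup_{c>0}\{ct-\omega(c)\}=\Big(\frac{\max(t,0)}{G}\Big)^{\beta}.
\end{equation}
The function $\psi$ is convex and nondecreasing. Moreover, $\psi(\omega'(c))=(\alpha-1)\omega(c)$, and $\psi(s+t)\ge\psi(s)+\psi(t)$ for $s,t\ge0$.

Given $n\ge1$, positive numbers $c_0,\dots,c_{n-1}$ and $R\ge0$, we write
\[
c_{-1}=0,\qquad \omega_{-1}=R,\qquad \omega_k=\omega(c_k)\quad(0\le k<n),\qquad
S_k=\sum_{i=k}^{n-1}c_i\quad(-1\le k\le n).
\]
In particular $S_n=0$. The index $-1$ will stand for the point with which the iterates are compared.

\begin{definition}[Error recursion]\label{def:E}
Set $z_n=0$. For $k=n-1,\dots,0,-1$, let $z_k$ be the unique nonnegative solution of
\begin{equation}\label{eq:recursion}
\psi(z_k)+S_{k+1}z_k=\psi(z_{k+1})+S_{k+1}z_{k+1}+\omega_k .
\end{equation}
We define $E_n(R)=z_{-1}$.
\end{definition}

The left-hand side of~\eqref{eq:recursion} is continuous, strictly increasing and unbounded in $z_k\ge0$. Hence $z_k$ is well defined and $z_k\ge z_{k+1}$, with strict inequality when $\omega_k>0$. Also, $E_n(R)$ is positive and increasing in $R$. We will need the following summed form of the recursion.

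\begin{lemma}\label{lem:summed}
For $-1\le j\le k\le n$,
\[
\sum_{i=j}^{k-1}\big(\omega_i-c_i(z_j-z_i)\big)=\psi(z_j)-\psi(z_k)+S_k(z_j-z_k).
\]
\end{lemma}
\begin{proof}
Both sides vanish for $k=j$. When $k$ is replaced by $k+1$, the right-hand side changes by
\[
\psi(z_k)-\psi(z_{k+1})+S_{k+1}(z_k-z_{k+1})-c_k(z_j-z_k),
\]
which equals $\omega_k-c_k(z_j-z_k)$ by~\eqref{eq:recursion}.
\end{proof}

The next lemma encloses $E_n(R)$ between two explicit expressions.

\begin{lemma}\label{lem:estimates}
Let $E=E_n(R)$, and for $\tau>0$ let
\[
F(\tau)=\frac{R}{\tau+S_0}+M\sum_{k=0}^{n-1}\frac{c_k^\alpha}{\tau+S_{k+1}}.
\]
Then $F(\psi'(E))\le E\le F(\tau)+M\tau^{\alpha-1}$ for every $\tau>0$.
\end{lemma}
\begin{proof}
Since $\psi$ is convex and $z_{k+1}\le z_k\le E$, equation~\eqref{eq:recursion} gives $\omega_k\le(\psi'(E)+S_{k+1})(z_k-z_{k+1})$. Dividing by the first factor and summing over $-1\le k<n$ proves the lower bound.

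For the upper bound, put $T_k=\tau+S_k$ and $q_k=\psi(z_k)-\tau z_k+\omega(\tau)$. Then $q_k\ge0$ by~\eqref{eq:psi}, and $T_k\ge T_{k+1}$. By~\eqref{eq:recursion},
\[
z_k-z_{k+1}=\frac{\omega_k+q_{k+1}-q_k}{T_{k+1}}
\le\frac{\omega_k}{T_{k+1}}+\frac{q_{k+1}}{T_{k+1}}-\frac{q_k}{T_k}.
\]
Summing gives $E\le F(\tau)+q_n/T_n=F(\tau)+M\tau^{\alpha-1}$.
\end{proof}

\section{Abstract Bregman Divergence}\label{sec:bregman}

The algorithm measures proximity by means of a second function $\phi:X\to\R$.

\begin{definition}[Abstract Bregman divergence~\cite{Grasmair}]
For $x,y\in X$ and $\lambda\in\partial_L\phi(y)$, let
\[
D_\phi^\lambda(x,y)=\phi(x)-\phi(y)-(\lambda(x)-\lambda(y))\ge0 .
\]
\end{definition}

The following description of one step is contained in~\cite{DU}. We include its short proof.

\begin{lemma}\label{lem:step}
Let $\lambda\in\partial_L\phi(y)$, $u\in L$, $c>0$ and $\lambda^+=\lambda-cu$. A point $y^+$ minimises $cu+D_\phi^\lambda(\cdot,y)$ if and only if $\lambda^+\in\partial_L\phi(y^+)$. In that case, for all $x\in X$,
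\[
D_\phi^{\lambda^+}(x,y^+)=D_\phi^\lambda(x,y)-D_\phi^\lambda(y^+,y)+c\,(u(x)-u(y^+)).
\]
\end{lemma}
\begin{proof}
The function $cu+D_\phi^\lambda(\cdot,y)$ differs from $\phi-\lambda^+$ by a constant, which gives the equivalence. Each side of the identity is the difference between the values of this function at $x$ and at $y^+$.
\end{proof}

\section{Abstract Mirror Descent Algorithm}\label{sec:mirror}

In this section, we analyse the algorithm of~\cite{DU} for two $L$-convex functions $f,\phi:X\to\R$. We allow arbitrary positive step sizes.

\begin{algorithm}[H]
\caption{Abstract mirror descent~\cite{DU}}\label{alg:mirror}
\begin{algorithmic}[1]
\State Choose $x_0\in X$, $\lambda_0\in\partial_L\phi(x_0)$ and step sizes $c_k>0$.
\For{$k=0,1,2,\dots$}
\State Choose $u_k\in\partial_Lf(x_k)$.
\State Choose $x_{k+1}\in\Argmin_{x\in X}\{c_ku_k(x)+D_\phi^{\lambda_k}(x,x_k)\}$.
\State Put $\lambda_{k+1}=\lambda_k-c_ku_k$.
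\EndFor
\end{algorithmic}
\end{algorithm}

A \emph{run} is a finite or infinite sequence $x_0,x_1,\dots$ produced in this way, with $\partial_Lf(x_k)\neq\emptyset$ at each of its points. By Lemma~\ref{lem:step}, $\lambda_k\in\partial_L\phi(x_k)$ along a run. We abbreviate $D_k(x)=D_\phi^{\lambda_k}(x,x_k)$.

\begin{assumption}\label{ass:growth}
For all $x,y\in X$, $u\in\partial_Lf(y)$, $\mu\in\partial_L\phi(y)$ and $c>0$,
\[
c\,(u(y)-u(x))\le D_\phi^\mu(x,y)+Mc^\alpha .
\]
Equivalently, $\psi(u(y)-u(x))\le D_\phi^\mu(x,y)$.
\end{assumption}

\begin{remark}
This is the form in which Assumption~1 of~\cite{DU} is used in the convergence proof there, although it is displayed with $u(x)-u(y)$ on the left. All examples in Section~\ref{sec:examples} satisfy the \emph{symmetric form} $\psi(|u(x)-u(y)|)\le D_\phi^\mu(x,y)$, so they are valid with either sign.
\end{remark}

We can now prove the error bound. Its proof uses the earlier iterates as comparison points, an idea due to Zhang~\cite{Zhang} and to Shamir and Zhang~\cite{SZ}. We combine this with the nonlinear form of Assumption~\ref{ass:growth} at the last iterate, and solve the resulting system of inequalities without loss.

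\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:growth}, every run $x_0,\dots,x_n$ of Algorithm~\ref{alg:mirror} with $n\ge1$ satisfies
\[
f(x_n)-f(x)\le E_n\big(D_\phi^{\lambda_0}(x,x_0)\big)\qquad\text{for all }x\in X .
\]
\end{theorem}
\begin{proof}
Assumption~\ref{ass:growth} gives $c_k(u_k(x_k)-u_k(x_{k+1}))-D_k(x_{k+1})\le\omega_k$. Together with Lemma~\ref{lem:step} and $u_k\in\partial_Lf(x_k)$, this yields
\begin{equation}\label{eq:onestep}
D_{k+1}(y)\le D_k(y)+c_k(f(y)-f(x_k))+\omega_k\qquad(y\in X,\ 0\le k<n).
\end{equation}
Put $x_{-1}=x$, $R=D_0(x)$ and $\zeta_j=f(x_n)-f(x_j)$. Take any $u_n\in\partial_Lf(x_n)$. Since $\zeta_j\le u_n(x_n)-u_n(x_j)$, Assumption~\ref{ass:growth} gives $\psi(\zeta_j)\le D_n(x_j)$.

We now sum~\eqref{eq:onestep} with $y=x_j$, starting from $D_j(x_j)=0$ if $j\ge0$, and from $D_0(x_{-1})=\omega_{-1}$ if $j=-1$. For $-1\le j<n$ we obtain
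\[
\psi(\zeta_j)\le D_n(x_j)\le\sum_{i=j}^{n-1}\big(\omega_i-c_i(\zeta_j-\zeta_i)\big),
\]
and therefore
\begin{equation}\label{eq:triangular}
\psi(\zeta_j)+S_{j+1}\zeta_j\le\sum_{i=j}^{n-1}\omega_i+\sum_{i=j+1}^{n-1}c_i\zeta_i .
\end{equation}
By Lemma~\ref{lem:summed} with $k=n$, the numbers $z_j$ satisfy~\eqref{eq:triangular} with equality.

We have $\zeta_n=z_n=0$. Suppose that $\zeta_i\le z_i$ for all $i>j$. Then $\psi(\zeta_j)+S_{j+1}\zeta_j\le\psi(z_j)+S_{j+1}z_j$. As $z_j\ge0$ and $t\mapsto\psi(t)+S_{j+1}t$ is strictly increasing on $[0,\infty)$, it follows that $\zeta_j\le z_j$. By backward induction, $\zeta_{-1}\le z_{-1}$, which is the claim.
\end{proof}

\subsection{Convergence of the function values}

For an infinite sequence of step sizes, let
\[
\Gamma_n=\sum_{k=0}^{n-1}\frac{c_k^\alpha}{1+c_{k+1}+\dots+c_{n-1}} .
\]

\begin{assumption}\label{ass:steps}
$\sum_{k=0}^\infty c_k=\infty$ and $\lim_{n\to\infty}\Gamma_n=0$.
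\end{assumption}

\begin{theorem}\label{thm:convergence}
Assumption~\ref{ass:steps} holds if and only if $E_n(R)\to0$ for every $R\ge0$. Under Assumptions~\ref{ass:growth} and~\ref{ass:steps}, every infinite run of Algorithm~\ref{alg:mirror} satisfies
\[
\lim_{n\to\infty}f(x_n)=\inf_{x\in X}f(x),
\]
whether or not the infimum is finite or attained.
\end{theorem}
\begin{proof}
For $0<\tau\le1$ we have $\tau+S_{k+1}\ge\tau(1+S_{k+1})$, so Lemma~\ref{lem:estimates} gives
\[
E_n(R)\le\frac{R}{c_0+\dots+c_{n-1}}+\frac{M\Gamma_n}{\tau}+M\tau^{\alpha-1}.
\]
Under Assumption~\ref{ass:steps}, letting $n\to\infty$ and then $\tau\to0$ shows that $E_n(R)\to0$.

Conversely, suppose that $E_n(1)\to0$. For large $n$ we have $\psi'(E_n(1))\le1$. Since $F$ is decreasing, Lemma~\ref{lem:estimates} gives
\[
\frac1{1+c_0+\dots+c_{n-1}}+M\Gamma_n\le E_n(1),
\]
and Assumption~\ref{ass:steps} follows.

Finally, under both assumptions, Theorem~\ref{thm:upper} gives $\limsup_nf(x_n)\le f(x)$ for every $x\in X$. This proves the last statement.
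\end{proof}

The next proposition shows that Theorem~\ref{thm:convergence} contains the main theorem of~\cite{DU}, and makes Assumption~\ref{ass:steps} explicit for monotone steps.

\begin{proposition}\label{prop:steps}
Suppose that $\sum_kc_k=\infty$. Each of the following conditions implies Assumption~\ref{ass:steps}:
\[
\text{\textup{(a)}}\quad\sum_kc_k^\alpha<\infty;\qquad\qquad
\text{\textup{(b)}}\quad c_k^{\alpha-1}\log k\to0 .
\]
If $(c_k)$ is nonincreasing, then Assumption~\ref{ass:steps} is equivalent to \textup{(b)}.
\end{proposition}
\begin{proof}
For fixed $k$, the $k$-th term of $\Gamma_n$ tends to $0$ and is at most $c_k^\alpha$. Thus (a) suffices, by dominated convergence.

In the remaining cases $\bar c=\sup_kc_k$ is finite. Put $s_n=c_0+\dots+c_{n-1}$. Comparing with the integral of $1/(1+s)$ over $[S_{k+1},S_k]$, and using $1+S_k\le(1+\bar c)(1+S_{k+1})$, we find
\begin{equation}\label{eq:log}
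\log(1+s_n)\le\sum_{k=0}^{n-1}\frac{c_k}{1+S_{k+1}}\le(1+\bar c)\log(1+s_n).
\end{equation}
Assume (b). The indices with $S_{k+1}\ge s_n/2$ contribute at most $2s_n^{-1}\sum_{k<n}c_k^\alpha$ to $\Gamma_n$. This tends to $0$, because $c_k^{\alpha-1}\to0$ and $s_n\to\infty$. The other indices satisfy $(k+1)\bar c\ge s_{k+1}>s_n/2$, so $c_k^{\alpha-1}=o(1/\log s_n)$ uniformly over them. By~\eqref{eq:log}, their contribution also tends to $0$.

If $(c_k)$ is nonincreasing, then~\eqref{eq:log} gives $\Gamma_n\ge c_n^{\alpha-1}\log(1+nc_n)$. Separating the cases $c_n\ge n^{-1/2}$ and $c_n<n^{-1/2}$, we get
\[
c_n^{\alpha-1}\log n\le\max\{2\Gamma_n,\ n^{-(\alpha-1)/2}\log n\}.
\]
Hence Assumption~\ref{ass:steps} implies (b).
\end{proof}

\subsection{Optimal step sizes}

When the number of iterations is known in advance, the step sizes can be chosen to minimise $E_n(R)$.

\begin{theorem}\label{thm:optimal}
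Let $R>0$. As $n\to\infty$,
\[
\inf_{c_0,\dots,c_{n-1}>0}E_n(R)=(\beta+o(1))\,G\Big(\frac Rn\Big)^{1/\beta}.
\]
This asymptotic value is achieved by
\[
c_k=\sigma\big((n+1-k)^\beta-(n-k)^\beta\big),\qquad
\sigma=\frac1{\beta n^{\beta-1}}\Big(\frac{R}{(\alpha-1)Mn}\Big)^{1/\alpha}.
\]
\end{theorem}
\begin{proof}
Elementary calculus gives
\begin{equation}\label{eq:min}
\min_{T>0}\Big\{\frac RT+M\beta^\alpha\Big(\frac Tn\Big)^{\alpha-1}\Big\}=\beta G\Big(\frac Rn\Big)^{1/\beta},
\end{equation}
and the minimum is attained at $T^*=\sigma n^\beta$. For the stated steps, take $\tau=\sigma$ in Lemma~\ref{lem:estimates}. Then $\tau+S_k=\sigma(n+1-k)^\beta$, and
\[
E_n(R)\le\frac R{T^*}+M\sigma^{\alpha-1}\Big(1+\sum_{m=1}^n\frac{((m+1)^\beta-m^\beta)^\alpha}{m^\beta}\Big).
\]
The terms of the sum tend to $\beta^\alpha$, because $\alpha(\beta-1)=\beta$. Since $n\sigma^{\alpha-1}=(T^*/n)^{\alpha-1}$, the upper bound follows from~\eqref{eq:min}.

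For the lower bound it is enough to consider steps for which $E=E_n(R)\le2\beta G(R/n)^{1/\beta}$. Put $T_k=\psi'(E)+S_k$ and $w_k=T_k^{1/\beta}$. By convexity,
\[
c_k=w_k^\beta-w_{k+1}^\beta\ge\beta w_{k+1}^{\beta-1}(w_k-w_{k+1}),
\]
so $c_k^\alpha/T_{k+1}\ge\beta^\alpha(w_k-w_{k+1})^\alpha$. Lemma~\ref{lem:estimates} and Jensen's inequality now give
\[
E\ge\frac R{T_0}+M\beta^\alpha\frac{(w_0-w_n)^\alpha}{n^{\alpha-1}}
=\frac R{T_0}+M\beta^\alpha\Big(\frac{T_0}n\Big)^{\alpha-1}\Big(1-\frac{w_n}{w_0}\Big)^\alpha .
\]
In particular $T_0\ge R/E$. Therefore $(w_n/w_0)^\beta\le E\psi'(E)/R=\beta\psi(E)/R=O(1/n)$, uniformly over the steps considered. The lower bound follows from~\eqref{eq:min}.
\end{proof}

\begin{remark}
For a constant step $c$, summing~\eqref{eq:onestep} gives the usual estimate $\min_{k<n}f(x_k)-f(x)\le R/(nc)+Mc^{\alpha-1}$, where $R=D_0(x)$. Its smallest value is $G(R/n)^{1/\beta}$. By Theorems~\ref{thm:optimal} and~\ref{thm:exact}, the best guarantee for the last iterate is asymptotically $\beta$ times this value. The use of steps that decay to zero at a known horizon, in order to remove logarithmic factors, is familiar from the convex case~\cite{ZG,DCMM,LZ}. What we add is the sharp constant under Assumption~\ref{ass:growth}.
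\end{remark}

\subsection{Implications for the classical convex case}

Let $X$ be a normed space and let $L$ consist of its continuous affine functions. Suppose that the subgradients of $f$ have norm at most $B$, and that $D_\phi^\mu(x,y)\ge\kappa\|x-y\|^\beta$ for some $\kappa>0$. Then Assumption~\ref{ass:growth} holds with $G=B\kappa^{-1/\beta}$, and the preceding bounds apply.

If $\phi$ is $1$-strongly convex, then $\alpha=2$ and $M=B^2/2$. After summation by parts, the bound of Defazio et al.~\cite[Theorem~10]{DCMM}, extended to mirror descent in~\cite[Appendix~F]{Schaipp}, becomes $F(\tau)+M\tau$, where $\tau$ is the step size with index $n$. By Lemma~\ref{lem:estimates}, the bound $E_n(R)$ is never larger.

\begin{example}
Let $\alpha=2$, $M=R=\frac12$ and $n=1$. Then $z_0=c_0$ and
\[
E_1(\tfrac12)=\sqrt{4c_0^2+1}-c_0 ,
\]
whose minimum is $\sqrt3/2\approx0.866$. The minimum of $F(\tau)+M\tau$ over $c_0$ and $\tau$ is $(2\sqrt2-2)^{1/2}\approx0.910$. For the particular choice $\phi=\frac12\|\cdot\|_2^2$, the optimal value is $1/\sqrt2\approx0.707$~\cite{ZG}.
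\end{example}

Our worst case is taken over $\phi$ as well as $f$, which accounts for the gap to the Euclidean value. This gap persists for large $n$. For $M=R=\frac12$ the optimal Euclidean error is $1/\sqrt{n+1}$~\cite{ZG}. By Theorems~\ref{thm:optimal} and~\ref{thm:convex}, the optimal error over all convex pairs $(f,\phi)$ satisfying Assumption~\ref{ass:growth} is $(2+o(1))/\sqrt n$.

\section{Worst-Case Examples}\label{sec:examples}

In this section, we show that Theorems~\ref{thm:upper} and~\ref{thm:convergence} are sharp. For Theorem~\ref{thm:upper}, we prescribe finitely many values and then find functions that take them. This approach comes from performance estimation~\cite{DT}. Dragomir et al.~\cite{DTAB} used it for Bregman methods on relatively smooth problems, also with the mirror map as part of the worst case.

\subsection{The extremal data}\label{sec:data}

Fix $n\ge1$, the step sizes, $R>0$ and $\theta\in(0,1)$. Let $J=\{-1,0,\dots,n\}$ and $e_j=E_n(R)-z_j$, so that
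\[
0=e_{-1}<e_0<\dots<e_n=E_n(R).
\]
Let $V=\{p\in\R^J:\sum_jp_j=1\}$, a Euclidean affine space of dimension $n+1$. Let $v_j$, $j\in J$, be the unit vectors of $\R^J$, and let $\Delta\subset V$ be their convex hull. An affine function on $V$ is determined by its values at the $v_j$, and these values are arbitrary. For $k\in J$, define affine functions $t_k$ and $d_k$ by
\begin{align*}
t_k(v_j)&=e_k-e_j, & d_k(v_j)&=\sum_{i=j}^{k-1}\big(\omega_i-c_i(e_i-e_j)\big) &&\text{if }j\le k,\\
t_k(v_j)&=\omega'(c_k), & d_k(v_j)&=(\alpha-1)\sum_{i=k}^{j-1}\omega_i &&\text{if }j>k,
\end{align*}
and put $h_k=\theta e_k-t_k$. Note that $t_k(v_k)=d_k(v_k)=0$, that $t_k\ge0$ on $\Delta$, that $h_{-1}=0$, and that $d_0(v_{-1})=R$.

\begin{lemma}\label{lem:data}
These functions have the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $d_{k+1}=d_k-c_kt_k+\omega_k$ for $0\le k<n$.
\item $d_k(v_j)>0$ and $d_k(v_j)\ge\psi(t_k(v_j))$ for $j\ne k$.
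\item $h_k(v_j)<\theta e_j=h_j(v_j)$ for $j\neq k$.
\end{enumerate}
\end{lemma}
\begin{proof}
We check (i) at each $v_j$. For $j\le k$ it is immediate. For $j>k$ we have $d_{k+1}(v_j)-d_k(v_j)=-(\alpha-1)\omega_k=\omega_k-c_k\omega'(c_k)$.

For $j<k$, Lemma~\ref{lem:summed} gives
\begin{equation}\label{eq:past}
d_k(v_j)=\psi(z_j)-\psi(z_k)+S_k(z_j-z_k)\ge\psi(z_j-z_k)=\psi(t_k(v_j))>0 .
\end{equation}
For $j>k$ we have $d_k(v_j)\ge(\alpha-1)\omega_k$, which is positive and at least $\psi(\omega'(c_k))$. This proves (ii).

Finally, $\theta e_j-h_k(v_j)$ equals $(1-\theta)(e_k-e_j)$ for $j<k$, and is at least $\theta(e_j-e_k)$ for $j>k$. This proves (iii).
\end{proof}

The next lemma reduces sharpness to an interpolation problem.

\begin{lemma}\label{lem:reduction}
Let $X\subset V$ contain all the $v_j$, and let $L$ consist of the restrictions to $X$ of the affine functions. Suppose that $f$ and $\phi$ are $L$-convex and that:
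\begin{enumerate}[label=\textup{(I\arabic*)}]
\item $f\ge0$, $f(v_j)=\theta e_j$ for $j\in J$, $f\ge h_k$ for $0\le k<n$, and $\partial_Lf(v_n)\ne\emptyset$;
\item $\phi(v_j)=0$ for $j\in J$, and $\phi\ge-d_k$ for $0\le k\le n$;
\item $\theta^2\psi(|u(x)-u(y)|)\le D_\phi^\mu(x,y)$ for all $x,y\in X$, $u\in\partial_Lf(y)$, $\mu\in\partial_L\phi(y)$.
\end{enumerate}
Put $\gamma=\theta^{2/(\beta-1)}$. Then the pair $(\gamma f,\gamma\phi)$ satisfies the symmetric form of Assumption~\ref{ass:growth}, the point $v_{-1}$ minimises $\gamma f$, and $v_0,\dots,v_n$ is a run for this pair with $D_0(v_{-1})\le R$ and final error $\gamma\theta E_n(R)$.
\end{lemma}
\begin{proof}
Let $\lambda_k=-d_k$ and $u_k=\omega_k/c_k-t_k$. By (I2), $\lambda_k\in\partial_L\phi(v_k)$. Since $u_k-h_k$ is constant, (I1) gives $u_k\in\partial_Lf(v_k)$. By Lemma~\ref{lem:data}(i), $\lambda_{k+1}=\lambda_k-c_ku_k$. Lemma~\ref{lem:step} now shows that $v_0,\dots,v_n$ is a run for $(f,\phi)$. For this run, $D_0(v_{-1})=d_0(v_{-1})=R$, $f(v_{-1})=0=\min f$ and $f(v_n)=\theta E_n(R)$.

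Multiplying $f$ and $\phi$ by $\gamma<1$ preserves the iterates, and multiplies subgradients and divergences by $\gamma$. Since $\psi(\gamma t)=\gamma\theta^2\psi(t)$, it turns (I3) into the symmetric form of Assumption~\ref{ass:growth}.
\end{proof}

\subsection{Abstract convex examples}

Assumption~\ref{ass:growth} concerns all subgradients at all points, including those that the algorithm does not use. We therefore surround each $v_j$ with enough points to make the subgradients unique. The following lemma provides a one-dimensional model.

\begin{lemma}\label{lem:model}
There exist a set $Y\subset\R$ containing $0$, each point of which is a limit of other points of $Y$ from both sides, and a convex function $g:\R\to\R$, differentiable at every point of $Y$, such that $g(0)=g'(0)=0$ and
\[
g(s)-g(s')-g'(s')(s-s')\ge|s-s'|^\beta\qquad(s,s'\in Y).
\]
If $\alpha\le2$, then $Y$ can be taken to be an open interval.
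\end{lemma}
\begin{proof}
If $\alpha\le2$, then $\beta\ge2$, and we take $Y=(-\frac12,\frac12)$ and $g(s)=s^2$.

Otherwise, let $\rho=1/N$, where $N\ge5$ is an integer with $3\rho^{\beta-1}<1$. Let $Y_m$ be the set of sums $\sum_{i=1}^m\epsilon_i\rho^i$ with digits $\epsilon_i\in\{-1,0,1\}$, with $Y_0=\{0\}$, and let $Y=\bigcup_mY_m$. If $s\in Y$, then $s\pm\rho^m\in Y$ for all large $m$. Call the points $a\pm\rho^m/2$, with $a\in Y_{m-1}$, the \emph{knots of level $m$}, and set
\[
g_0(s)=\sum_{m\ge1}\rho^{m(\beta-1)}\sum_{b\text{ knot of level }m}|s-b| .
\]
There are at most $2\cdot3^{m-1}$ knots of level $m$, so the weights are summable. Thus $g_0$ is finite, convex and even, and it is differentiable at every point that is not a knot. Each point of $Y$ is within $\rho^m/4$ of its truncation in $Y_m\subset\rho^m\mathbb Z$. It is therefore at distance at least $\rho^m/4$ from every knot of level $m$.

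Let the digits of $s,s'\in Y$ first differ in position $m$. Then $|s-s'|\le3\rho^m$, and some knot $b$ of level $m$ lies between $s$ and $s'$. Keeping only the contribution of this knot, we get
\[
g_0(s)-g_0(s')-g_0'(s')(s-s')\ge2\rho^{m(\beta-1)}|s-b|\ge\tfrac12\rho^{m\beta}.
\]
Hence $g=2\cdot3^\beta(g_0-g_0(0))$ has the required properties.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $\alpha>1$, $M>0$, $R>0$, $n\ge1$, $c_0,\dots,c_{n-1}>0$ and $\varepsilon>0$. There exist a set $X\subset\R^{n+1}$ and $L$-convex functions $f$ and $\phi$, where $L$ is the space of affine functions restricted to $X$, with the following properties. The symmetric form of Assumption~\ref{ass:growth} holds, $f$ has a minimiser $x^*$, and there is a run with $D_\phi^{\lambda_0}(x^*,x_0)\le R$ and
\[
f(x_n)-f(x^*)\ge E_n(R)-\varepsilon .
\]
If $\alpha\le2$, the set $X$ can be taken to be open.
\end{theorem}
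\begin{proof}
By Lemma~\ref{lem:reduction}, it suffices to satisfy (I1)--(I3) for each $\theta\in(0,1)$. We identify $V$ with $\R^{n+1}$ by choosing orthonormal coordinates. Take $K>0$ such that
\[
\psi(|t_k(x)-t_k(y)|)\le K\|x-y\|_\beta^\beta\qquad(k\in J,\ x,y\in V).
\]
For small $r>0$, the sets $X_k=v_k+(Y\cap(-r,r))^{n+1}$, $k\in J$, are disjoint. Let $X$ be their union. For $x=v_k+w\in X_k$, define
\[
f(x)=h_k(x),\qquad \phi(x)=-d_k(x)+K\sum_ig(w_i).
\]
By Lemma~\ref{lem:data}(iii), $f=\max_{k\in J}h_k$ on $X$ when $r$ is small. Then $f$ is $L$-convex and (I1) holds.

For $y\in X_k$, let $\mu_y$ be the affine function tangent at $y$ to the expression that defines $\phi$ on $X_k$. In particular, $\mu_{v_k}=-d_k$. We claim that, for small $r$,
\begin{equation}\label{eq:tangent}
\phi(x)-\mu_y(x)\ge\theta^2\psi(|t_k(x)-t_k(y)|)\qquad(k\in J,\ y\in X_k,\ x\in X).
\end{equation}
For $x\in X_k$, this follows from Lemma~\ref{lem:model} and the choice of $K$. Let $x\in X_j$ with $j\ne k$. As $g$ is convex and $g'(0)=0$, we have $g'(s)\to0$ as $s\to0$ in $Y$. Hence, as $r\to0$, the two sides of~\eqref{eq:tangent} tend to $d_k(v_j)$ and $\theta^2\psi(t_k(v_j))$, uniformly in $x$ and $y$. The first limit is strictly larger, by Lemma~\ref{lem:data}(ii). This proves the claim.

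By~\eqref{eq:tangent}, $\phi=\sup_{y\in X}\mu_y$, so $\phi$ is $L$-convex and (I2) holds. Each $y\in X_k$ can be approached within $X_k$ from both sides along each coordinate line. Taking difference quotients in the subgradient inequality shows that, up to additive constants, $h_k$ is the only element of $\partial_Lf(y)$ and $\mu_y$ is the only element of $\partial_L\phi(y)$. Therefore~\eqref{eq:tangent} gives (I3).
\end{proof}

\subsection{Convex examples}

The set $X$ above is not convex, and we have only shown that the subproblems are solvable along the prescribed run. For $\alpha=2$, neither restriction is needed.

\begin{theorem}\label{thm:convex}
If $\alpha=2$, then Theorem~\ref{thm:exact} holds with $X=\R^{n+1}$, with $f$ a maximum of finitely many affine functions, and with $\phi$ a finite convex function, not necessarily differentiable, that grows at least quadratically. In particular, every subproblem of Algorithm~\ref{alg:mirror} then has a solution.
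\end{theorem}
\begin{proof}
Multiplying $f$ and $\phi$ by a positive constant multiplies $M$, $R$ and the error by that constant, and the solution of~\eqref{eq:recursion} scales in the same way. We may thus assume that $M=\frac12$, so that $\omega'(c)=c$ and $\psi(t)=t^2/2$ for $t\ge0$. We verify (I1)--(I3) on $X=V$.

Let $|\cdot|$ be the Euclidean norm of $\R^J$, and let $\delta(x)$ be the distance from $x$ to $\Delta$. For $p\in V$, put
\[
\ell(p)=\sum_jp_je_j,\qquad q(p)=\frac{\theta^2}2\Big(\ell(p)^2-\sum_jp_je_j^2\Big).
\]
The function $q$ is convex and vanishes at the $v_j$. For $p\in\Delta$ it equals $-\frac12\theta^2\Var_p(e)$, where $\Var_p(e)=\sum_{i<j}p_ip_j(e_i-e_j)^2$ is the variance of $(e_j)$ under the weights $p$. For $0\le k\le n$, define the affine function $m_k$ by
\[
d_k+q=\tfrac12\theta^2(\ell-e_k)^2+m_k .
\]

\emph{Step 1: inequalities on the simplex.} Fix $0\le k\le n$. By~\eqref{eq:recursion} and~\eqref{eq:past},
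\begin{align}
(e_j-e_i)^2&\le z_i^2-z_j^2\le\sum_{l=i}^{j-1}c_l^2 &&(0\le i<j\le n),\label{eq:future}\\
2d_k(v_i)&=(e_k-e_i)^2+2(z_k+S_k)(e_k-e_i) &&(i\le k).\label{eq:past2}
\end{align}
It follows that $2d_k(v_j)\ge(e_j-e_k)^2$ for all $j$. Hence $m_k(v_j)>0$ for $j\ne k$, while $m_k(v_k)=0$.

Write $a_j=t_k(v_j)$ and $r_j=2d_k(v_j)-a_j^2\ge0$. For $j>k$ we have $a_j=c_k$ and $r_j=\sum_{l=k+1}^{j-1}c_l^2$. We claim that
\[
(e_i-e_j)^2-(a_i-a_j)^2\le r_i+r_j\qquad(i<j).
\]
If $j\le k$, the left-hand side is zero. If $i>k$, it is at most $r_j$, by~\eqref{eq:future}. If $i\le k<j$, put $s=e_k-e_i$ and $w=e_j-e_k\le z_k$. The left-hand side is then $2s(w+c_k)+(w^2-c_k^2)$. The first term is at most $r_i$ by~\eqref{eq:past2}, and the second is at most $r_j$ by~\eqref{eq:future}. This proves the claim.

For $p\in\Delta$, multiplying by $p_ip_j$ and summing gives
\[
\Var_p(e)-\Var_p(a)\le\sum_jp_jr_j=2d_k(p)-\Var_p(a)-t_k(p)^2 .
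\]
Since $\theta<1$, we conclude that
\begin{equation}\label{eq:simplex}
t_k^2\le2(d_k+q)=\theta^2(\ell-e_k)^2+2m_k\qquad\text{on }\Delta .
\end{equation}

\emph{Step 2: one smooth function for each iterate.} For $\eta>0$ and $A>0$, let $H(m)=\sqrt{m^2+\eta^2}-\eta$ and
\[
\phi_k=q-m_k+H(m_k)+A\delta^2\qquad(0\le k\le n).
\]
The function $\phi_k-q$ is convex and has a Lipschitz gradient. We have $\phi_k(v_k)=0$. Also $\phi_k(v_j)<0$ for $j\ne k$, because $H(m)<m$ for $m>0$. We show that, for suitable $\eta$ and $A$,
\begin{equation}\label{eq:piece}
\phi_k+d_k\ge\tfrac12\theta^2t_k^2\qquad\text{on }V .
\end{equation}
Put $\nu=\big(\theta^2(\ell-e_k)^2+2H(m_k)\big)^{1/2}$, so that $\phi_k+d_k=\frac12\nu^2+A\delta^2$. Comparing values at the vertices gives a constant $C>0$ with $0\le t_k\le Cm_k$ on $\Delta$, for all $k$. Take $\eta=(1-\theta)/C^2$, and note that $H(m)\ge m^2/(m+2\eta)$ for $m\ge0$.

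Consider a point of $\Delta$. If $m_k\ge\theta(m_k+2\eta)$ there, then $H(m_k)\ge\theta m_k$, and~\eqref{eq:simplex} gives $\nu^2\ge\theta t_k^2$. Otherwise $m_k+2\eta<2\eta/(1-\theta)$, and $2H(m_k)\ge C^2m_k^2\ge t_k^2$. In both cases, $\sqrt\theta\,|t_k|\le\nu$.

Since $(H')^2\le2H/\eta$, the function $\sqrt H$ is Lipschitz, and hence so is $\nu$. Projecting onto $\Delta$, we obtain a constant $C'>0$ with $\sqrt\theta\,|t_k|\le\nu+C'\delta$ on $V$, for all $k$. Therefore
\[
\theta t_k^2\le\frac{\nu^2}\theta+\frac{C'^2\delta^2}{1-\theta},
\]
and~\eqref{eq:piece} holds with $A=C'^2/(1-\theta)$. In particular $v_k$ minimises $\phi_k+d_k$, so $\phi_k$ and $-d_k$ have the same gradient at $v_k$.

\emph{Step 3: the functions $f$ and $\phi$.} For $0\le k<n$, let $P_k=\{x\in V:h_k(x)\ge\theta\ell(x)\}$. The affine function $\theta\ell-h_k$ vanishes at $v_k$ and is positive at the other vertices. On $\Delta$ it is thus at least a positive multiple of $|\cdot-v_k|$. If $x\in P_k$, its value at the projection of $x$ onto $\Delta$ is at most a constant multiple of $\delta(x)$. Hence there is $C''>0$ such that
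\[
|x-v_k|\le C''\delta(x)\qquad(0\le k<n,\ x\in P_k).
\]
Each $\phi_i-q$ has a Lipschitz gradient and is nonpositive at the vertices. We can therefore choose $B>0$ such that, for all $i,k\in\{0,\dots,n\}$ and $x,y\in V$,
\[
(\phi_i-q)(x)\le B\big(|x-v_k|+|x-v_k|^2\big),\qquad \tfrac12(t_k(x)-t_k(y))^2\le B|x-y|^2 .
\]
Let $\phi_\infty(x)=q(x)+B(|x|^2-1)+4BC''\delta(x)$, which vanishes at every $v_j$. Since $|x|^2-1\ge|x-v_k|^2-2|x-v_k|$, we have
\begin{equation}\label{eq:outer}
\phi_\infty(x)-\phi_i(x)\ge B|x-v_k|\qquad(x\in P_k,\ 0\le i\le n).
\end{equation}
Define
\[
f=\max(0,\theta\ell,h_0,\dots,h_{n-1}),\qquad \phi=\max(\phi_0,\dots,\phi_n,\phi_\infty).
\]
Both functions are convex, and $\phi\ge\phi_\infty$ grows at least quadratically. Condition (I1) follows from Lemma~\ref{lem:data}(iii), and (I2) follows from Step~2.

\emph{Step 4: verification of \textup{(I3)}.} The subdifferential of a maximum of finitely many finite convex functions is the convex hull of the subdifferentials of the active ones. The left-hand side of (I3) is convex in $u$, and the right-hand side is affine in $\mu$. We may thus assume that $u$ is one of the affine pieces of $f$ active at $y$, and that $\mu\in\partial_L\phi_i(y)$ for some $i\in\{0,\dots,n,\infty\}$ with $\phi_i(y)=\phi(y)$. Then $D_\phi^\mu(x,y)\ge D_{\phi_i}^\mu(x,y)$.

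Since $\phi_i-q$ is convex, $D_{\phi_i}^\mu(x,y)\ge\frac12\theta^2(\ell(x)-\ell(y))^2$. This settles the cases $u=0$ and $u=\theta\ell$. Suppose that $u=h_k$, so that $y\in P_k$. If $i=\infty$, then $D_{\phi_i}^\mu(x,y)\ge B|x-y|^2$, which suffices by the choice of $B$. If $i\neq\infty$, then~\eqref{eq:outer} forces $y=v_k$. By Step~2, we then have $i=k$ and $\mu=-d_k$ up to a constant, and (I3) follows from~\eqref{eq:piece}.
\end{proof}

\subsection{Necessity of the step size condition}

By Theorems~\ref{thm:convergence} and~\ref{thm:exact}, the worst-case error tends to zero exactly when Assumption~\ref{ass:steps} holds. The worst problem depends on $n$, however. We now show that, for $\alpha\le2$, a single problem defeats any given sequence of step sizes that violates the assumption. Its building blocks are adapted from the functions of Harvey et al.~\cite{HLPR}.

\begin{theorem}\label{thm:necessity}
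Let $1<\alpha\le2$, and suppose that Assumption~\ref{ass:steps} fails. Let $X$ be the sequence space $\ell_\beta$, let $L$ consist of its continuous affine functions, and let $\phi=\|\cdot\|_\beta^\beta/\beta$. There exist a convex Lipschitz function $f$, which attains its minimum and satisfies the symmetric form of Assumption~\ref{ass:growth}, and an infinite run with $\limsup_nf(x_n)>\min f$.
\end{theorem}
\begin{proof}
We write $x(i)$, $i\ge0$, for the coordinates of $x$. All $\lambda_k$ and $u_k$ below are linear, and we identify them with elements of $\ell_\alpha$. Every subproblem has a unique solution, and the iterates satisfy
\[
x_k(i)=\operatorname{sign}(\lambda_k(i))\,|\lambda_k(i)|^{\alpha-1}.
\]
For $\beta\ge2$ we have the standard inequality $(|s|^{\beta-2}s-|t|^{\beta-2}t)(s-t)\ge2^{2-\beta}|s-t|^\beta$. Integrating it gives $D_\phi^\mu(x,y)\ge2^{2-\beta}\|x-y\|_\beta^\beta/\beta$. Define $b>0$ by $(2b/G)^\beta=2^{2-\beta}/\beta$. Every convex function with Lipschitz constant at most $2b$ then satisfies the symmetric form of Assumption~\ref{ass:growth}.

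First take $f(x)=b|x(0)|$, and always use a subgradient of the form $x\mapsto\pm b\,x(0)$. Then $|\lambda_{k+1}(0)-\lambda_k(0)|=bc_k$. If $c_k\not\to0$, then $\lambda_k(0)\not\to0$. The same is true if $\sum_kc_k<\infty$ and we start with $\lambda_0(0)>b\sum_kc_k$. In both cases $f(x_k)\not\to0$.

It remains to treat the case in which $c_k\to0$, $\sum_kc_k=\infty$, and $\limsup_n\Gamma_n>\gamma$ for some $\gamma\in(0,\frac12)$.

\emph{Choice of a block.} For every $N$ there exist $n>m\ge N$ such that
\begin{equation}\label{eq:block}
\gamma\le\sum_{i=m}^{n-1}\frac{c_i^\alpha}{T_{i+1}}\le1,\qquad\text{where }T_i=1+c_i+\dots+c_{n-1}.
\end{equation}
Indeed, increase $N$ so that $c_i^\alpha\le\frac12$ for $i\ge N$. The first $N$ terms of $\Gamma_n$ tend to $0$, so for some $n>N$ the left inequality holds with $m=N$. For this $n$, the largest $m$ satisfying the left inequality also satisfies the right one.

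Put $a_i=c_i/(2T_{i+1})$ for $m\le i<n$, and
\[
w_k(x)=b\Big(\sum_{i=m}^{k-1}a_ix(i)-x(k)\Big)\quad(m\le k\le n),\qquad W=\max_{m\le k\le n}w_k .
\]
The function $W$ depends only on the coordinates $m,\dots,n$. By~\eqref{eq:block}, $\sum_ia_i^\alpha\le1$, so $W$ has Lipschitz constant at most $2b$. Since $a_i\le1$, we have $W(\bar x)<0$ for any $\bar x\in X$ with $\bar x(i)=2^i$ for $m\le i\le n$.

\emph{The run within a block.} Suppose that the coordinates $m,\dots,n$ of $x_m$ vanish, and use $u_k=w_k$ for $m\le k<n$. For $m\le k\le n$ we then have $\lambda_k(i)=0$ if $k\le i\le n$, and
\[
\lambda_k(i)=b\big(c_i-a_i(c_{i+1}+\dots+c_{k-1})\big)\ge\tfrac12bc_i\qquad\text{if }m\le i<k .
\]
Consequently $W(x_k)=w_k(x_k)\ge0$, so $w_k$ is indeed a subgradient of $W$ at $x_k$. Moreover,
\begin{equation}\label{eq:peak}
W(x_n)\ge b\sum_{i=m}^{n-1}a_i\Big(\frac{bc_i}2\Big)^{\alpha-1}\ge\Big(\frac b2\Big)^\alpha\gamma .
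\end{equation}
From time $n$ on, keep using active pieces of $W$ until the first time $N'>n$ at which $W(x_{N'})\le0$. Such a time exists. Otherwise~\eqref{eq:onestep}, applied to $W$, would give
\[
D_{k+1}(\bar x)\le D_k(\bar x)+c_k\big(W(\bar x)+Mc_k^{\alpha-1}\big)\qquad(k\ge n),
\]
and hence $D_k(\bar x)\to-\infty$, which is impossible.

\emph{Joining the blocks.} Start from $x_0=0$ and $\lambda_0=0$. Choose blocks one after another, each time taking for $N$ the stopping time $N'$ of the previous block. Use $u_k=0$ before the first block and between blocks. The resulting functions $W_1,W_2,\dots$ depend on disjoint sets of coordinates, so each block starts with its own coordinates equal to zero.

Let $f=\max(0,\sup_jW_j)$. It is convex, has Lipschitz constant at most $2b$, and $\min f=f(0)=0$. At every iterate, the function of each completed block is nonpositive, that of each future block is zero, and that of the current block, if there is one, is nonnegative. Hence every $u_k$ belongs to $\partial_Lf(x_k)$. By~\eqref{eq:peak}, $f(x_k)\ge(b/2)^\alpha\gamma$ for infinitely many $k$.
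\end{proof}

\begin{remark}
The range $\alpha\le2$ is the natural one for problems on which the algorithm is always well defined. Suppose that Assumption~\ref{ass:growth} holds with $\alpha>2$, that $\partial_Lf$ is nowhere empty, and that $\phi-\lambda$ attains its minimum for every $\lambda\in L$. Let $\lambda\in\partial_L\phi(y)$ and $\lambda+v\in\partial_L\phi(y')$. For $0\le i\le N$, choose a minimiser $y_i$ of $\phi-\mu_i$, where $\mu_i=\lambda+iv/N$, with $y_0=y$ and $y_N=y'$. Then
\[
\psi(f(y_i)-f(y_{i+1}))\le D_\phi^{\mu_i}(y_{i+1},y_i)+D_\phi^{\mu_{i+1}}(y_i,y_{i+1})=\frac{v(y_{i+1})-v(y_i)}N .
\]
Summing and using Jensen's inequality gives $N^{2-\beta}\psi(f(y)-f(y'))\le v(y')-v(y)$. Since $\beta<2$ and $N$ is arbitrary, $f(y)\le f(y')$. By symmetry $f(y)=f(y')$, so $f$ is constant along every run.
\end{remark}

\section{Conclusion}

We have computed the worst-case error of the last iterate of abstract mirror descent, for every exponent $\alpha>1$ and every choice of step sizes. As a consequence, the lower limit in the theorem of D\'iaz Mill\'an and Ugon is a limit, no minimiser is required, and the summability of $c_k^\alpha$ can be replaced by the condition $\Gamma_n\to0$. For $1<\alpha\le2$, the resulting assumption on the step sizes cannot be weakened.

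For $1<\alpha<2$, our extremal examples are defined on open nonconvex sets, and we do not know whether $E_n(R)$ remains exact for convex problems on the whole space. It would also be useful to know the exact error when $L$ and $\phi$ are fixed in advance, since it can then be smaller.

\begin{thebibliography}{99}

\bibitem{AIS} Ya.~I. Alber, A.~N. Iusem and M.~V. Solodov. On the projected subgradient method for nonsmooth convex optimization in a Hilbert space. \emph{Math. Program.}, 81:23--35, 1998.

\bibitem{ARG} M.~Andramonov, A.~Rubinov and B.~Glover. Cutting angle methods in global optimization. \emph{Appl. Math. Lett.}, 12(3):95--100, 1999.

\bibitem{BLT} E.~Bednarczuk, D.~Lorenz and T.~H. Tran. Proximal algorithms for a class of abstract convex functions. arXiv:2402.17072.

\bibitem{BCCP} G.~Beretta, T.~Cesari, R.~Colomboni and A.~Paudice. A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980.

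\bibitem{CR} L.~Condat and P.~Richt\'arik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428.

\bibitem{DCMM} A.~Defazio, A.~Cutkosky, H.~Mehta and K.~Mishchenko. Optimal linear decay learning rate schedules and further refinements. arXiv:2310.07831.

\bibitem{DU} R.~D\'iaz Mill\'an and J.~Ugon. Global minimisation of nonconvex functions by generalising the mirror descent method. arXiv:2402.04281 (revised version).

\bibitem{DTAB} R.-A. Dragomir, A.~B. Taylor, A.~d'Aspremont and J.~Bolte. Optimal complexity and certification of Bregman first-order methods. \emph{Math. Program.}, 194:41--83, 2022.

\bibitem{DT} Y.~Drori and M.~Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Math. Program.}, 145:451--482, 2014.

\bibitem{Grasmair} M.~Grasmair. Generalized Bregman distances and convergence rates for non-convex regularization methods. \emph{Inverse Problems}, 26(11):115014, 2010.

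\bibitem{HLPR} N.~J.~A. Harvey, C.~Liaw, Y.~Plan and S.~Randhawa. Tight analyses for non-smooth stochastic gradient descent. In \emph{Conference on Learning Theory}, 2019.

\bibitem{KS} G.~Kornowski and O.~Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870.

\bibitem{KR} S.~S. Kutateladze and A.~M. Rubinov. Minkowski duality and its applications. \emph{Russian Math. Surveys}, 27(3):137--191, 1972.

\bibitem{LZ} Z.~Liu and Z.~Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. arXiv:2312.08531.

\bibitem{Lu} H.~Lu. ``Relative continuity'' for non-Lipschitz non-smooth convex optimization using stochastic (or deterministic) mirror descent. arXiv:1710.04718.

\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Rubinov} A.~Rubinov. \emph{Abstract Convexity and Global Optimization}. Kluwer, 2000.

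\bibitem{Schaipp} F.~Schaipp, A.~H\"agele, A.~Taylor, U.~\c{S}im\c{s}ekli and F.~Bach. The surprising agreement between convex optimization theory and learning-rate scheduling for large model training. arXiv:2501.18965.

\bibitem{SZ} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In \emph{International Conference on Machine Learning}, 2013.

\bibitem{Teboulle} M.~Teboulle. A simplified view of first order methods for optimization. \emph{Math. Program.}, 170:67--96, 2018.

\bibitem{ZG} M.~Zamani and F.~Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.

\bibitem{Zhang} T.~Zhang. Solving large scale linear prediction problems using stochastic gradient descent algorithms. In \emph{International Conference on Machine Learning}, 2004.

\end{thebibliography}

\end{document}
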